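# Asymptotically Minimax Feature Maps for HSIC Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hilbert-Schmidt Independence Criterion (HSIC) is often computed from $m$ features of one variable and $l$ features of the other. Chang and Dy (2017) learn subspaces for counterfactual inference in this way, and state an error of order $1/\sqrt{ml}$ for random Fourier features. We determine how accurate such an estimator can be. Let each feature map be randomized and adapted to the empirical distribution of its own variable, and measure the error relative to the product of the two kernel variances. For Gaussian kernels, the minimax mean squared error is then $(8/27+o(1))/r^{3}$ as $r=\min(m,l)\to\infty$. The lower bound already holds for scalar data. The upper bound holds for all kernels, with no assumption on their spectra, and is attained by new unbiased features. On the root mean square scale the optimal order is $r^{-3/2}$, compared with $r^{-1}$ for deterministic features (in unrestricted dimension) and $r^{-1/2}$ for data-independent features. We also prove that the stated $1/\sqrt{ml}$ bound cannot hold for any features built separately from the two variables.

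## Introduction

Many procedures in dimension reduction, feature selection and causal inference evaluate a dependence measure repeatedly. HSIC (Gretton et al. 2005) is a common choice, but on $n$ samples it involves two $n\times n$ kernel matrices. The usual remedy is to replace them by an $n\times m$ feature matrix $F$ and an $n\times l$ feature matrix $G$. Each is built from one variable only, so it can be reused when the other variable changes. For example, Chang and Dy (2017) compare many projections of the covariates with one outcome, whose features stay fixed.

The main question about this remedy is how many features it needs. Theorem 1 of Chang and Dy states that random Fourier features (RFF) have mean absolute error at most

$$\frac{n}{n-1}\left(\frac{\sqrt{3n\log n}}{\sqrt{ml}}+\frac{2n\log n}{ml}\right).\tag{1}$$

According to (1), features spent on one variable can make up for features missing on the other, and $m=l=r$ gives error of order $1/r$. We show that the first conclusion fails for every choice of features. The rate $1/r$ is out of reach for Fourier features, but other features beat it.

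To find the limit, we optimize over the features themselves. The optimal construction shrinks the kernel spectrum by a water-filling rule and uses the result to whiten a Gaussian sketch. The hardest data have about $3r/2$ well-separated values and a binary outcome.

This work makes three contributions: (1) we determine the minimax normalized error of feature maps adapted to their own marginals, including its asymptotic constant; (2) we construct features that attain it and that, on every sample, match the worst-case variance of any unbiased approximation using a $1-o(1)$ fraction as many features; (3) we prove lower bounds for unrestricted feature matrices, which refute (1), and show that both adaptation and randomization are needed for the optimal order.

The next section reviews earlier work. We then present the main theorem and the construction, followed by the remaining lower bounds and a conclusion. All proofs are in the supplemental material at the end.

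## Related Work

Feature approximations of HSIC fall into two groups:

- Data-independent features, chiefly RFF (Rahimi and Recht 2007), are drawn before the sample is seen.
- Data-dependent features, such as Nyström features and kernel principal components, are fitted to the sample.

Zhang et al. (2018) use both kinds for independence testing, and Pérez-Suay and Camps-Valls (2016) also study HSIC with RFF. The error of RFF has order $m^{-1/2}$ (Sutherland and Schneider 2015; Sriperumbudur and Szabó 2015). Rank arguments limit all data-independent kernel features (Mahabadi, Silwal, and Wagner 2026). Kalinke and Szabó (2023) obtain fast Nyström rates under spectral decay conditions. Without such conditions, principal components give order $1/r$, the best guarantee we have found in the kernel approximation literature. The known minimax lower bounds for HSIC (Kalinke and Szabó 2024; Cribeiro-Ramallo, Kalinke, and Szabó 2026) concern the number of samples rather than the number of features.

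The closest idea to our construction is deflation in trace estimation (Gambhir, Stathopoulos, and Orginos 2017; Meyer et al. 2021), which treats leading eigenvectors exactly and sketches the rest. Carried over to our problem, deflation already gives the exponent $3/2$ in the upper bound. It misses the constant: on a flat spectrum of rank $m+1$, its worst-case normalized variance is at least $2/(m(m+1)^2)$. Unbiased low-rank approximation has been solved for Frobenius loss (Benzing et al. 2019; Barnes, Cameron, and Howard 2025). HSIC calls for a different loss, the variance of the worst quadratic form. Our weights have the shape of Pinsker's (1980) filter, and our whitening matrix is a sketched pseudoinverse (Dereziński et al. 2020; LeJeune et al. 2024). We analyze it by the standard leave-one-out method (Bai and Silverstein 2010).

Our lower bounds use the trace-rank inequality behind the bound of Welch (1974). For unrestricted matrices we count sign patterns, as in nonlinear approximation theory (Warren 1968; Maiorov 1999), and combine this with Milman's (1986) ellipsoid. Lower bounds on the bit size of sketches (Andoni et al. 2016) do not apply directly, because features are real numbers. To our knowledge, the minimax rate and constant, the sample-wise optimality and the lower bounds for data-dependent features are new.

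## Proposed Method

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a fixed data set with kernel matrices $K_X,K_Y$, and let $H=I-\frac1n\mathbf 1\mathbf 1^T$. Unless stated otherwise, expectations refer to the randomness of the features.

**Definition 1 (HSIC)** *Put $A=HK_XH/n$ and $B=HK_YH/n$. Then $\mathrm{HSIC}=\mathrm{Tr}(AB)$. For $F\in\mathbb R^{n\times m}$ and $G\in\mathbb R^{n\times l}$, put $\hat A=HFF^TH/n$, $\hat B=HGG^TH/n$ and*

$$\mathrm{Err}=\frac{\|F^THG\|_F^2}{n^2}-\mathrm{HSIC}=\mathrm{Tr}(\hat A\hat B)-\mathrm{Tr}(AB).$$

This is the estimator of Chang and Dy, with the scalings $m^{-1/2},l^{-1/2}$ absorbed into $F,G$ and the common factor $n/(n-1)$ dropped. The *kernel variances* $\mathrm{Tr}A$ and $\mathrm{Tr}B$ are at most 1 for Gaussian kernels.

**Definition 2 (Feature Scheme)** *A scheme draws a random seed and chooses maps $\phi$ into $\mathbb R^m$ and $\psi$ into $\mathbb R^l$. The map $\phi$ may depend on the seed, on $n$ and on the empirical distribution of the $x_i$. The map $\psi$ may depend on the same seed, on $n$ and on the empirical distribution of the $y_i$. The rows of $F$ and $G$ are $\phi(x_i)$ and $\psi(y_i)$. The risk of the scheme is*

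$$\sup\ \frac{\mathbb E\,\mathrm{Err}^2}{(\mathrm{Tr}A\cdot\mathrm{Tr}B)^2},$$

*where both kernels are Gaussian with unit bandwidth, and the supremum is over data sets of any size and dimension with $\mathrm{Tr}A\cdot\mathrm{Tr}B>0$.*

Schemes may be biased and may take unlimited time. They include RFF, kernel principal components, and Nyström features with landmarks drawn from each marginal.

**Theorem 1 (Minimax Approximation Error)** *As $r=\min(m,l)\to\infty$, the infimum of the risk over all schemes is*

$$\left(\frac{8}{27}+o(1)\right)\frac1{r^3}.$$

*The lower bound holds even if both variables are scalar and the one with more features is binary. The upper bound holds uniformly over all positive semidefinite kernels.*

Thus $(\frac23+o(1))\varepsilon^{-2/3}$ features per variable are necessary and sufficient for normalized root mean square error $\varepsilon$. Raising only one of $m,l$ above the other does not even improve the leading constant.

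### Water-Filled Features

We describe $F$. The matrix $G$ is built from $B$ in the same way, with independent randomness.

**Definition 3 (Water-Filled Features)** *Let $m\ge4$ and $\lambda=\lceil m/\log m\rceil$. Write $A=U\,\mathrm{diag}(a_1,\dots,a_N)\,U^T$, where $U$ has orthonormal columns and all $a_i>0$. If $N\le m$, use exact features, so that $\hat A=A$. Otherwise:*

1. *Choose $t>0$ so that the weights $p_i=(1-t/a_i)_+$ sum to $m-\lambda$. Put $q_i=1-p_i$.*
2. *Draw $Z\in\mathbb R^{N\times m}$ with independent standard Gaussian rows $z_i$. Put*
$$R=\Big(\lambda I_m+\sum_i\frac{p_i}{q_i}z_iz_i^T\Big)^{-1},\qquad \mu_i=\mathbb E\,z_i^TRz_i.$$
3. *Output $F=\sqrt n\,U\,\mathrm{diag}\big(\sqrt{a_i/\mu_i}\big)\,ZR^{1/2}$.*

The columns of $U$ are kernel principal component functions evaluated on the sample. These functions can be chosen from the empirical distribution alone, so the construction is a scheme. For $N>m$ define

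$$\bar A=U\,\mathrm{diag}\big(\min(a_i,t)\big)\,U^T,\qquad s=\lambda+\sum_ip_iq_i\in[\lambda,m].$$

**Theorem 2 (Variance Formula)** *There is an absolute constant $C$ such that the following holds for $m\ge C$ and $N>m$. Water-filled features satisfy $\mathbb E\hat A=A$. For every positive semidefinite $M$,*

$$\left|\mathrm{Var}\,\mathrm{Tr}(\hat AM)-\frac2s\mathrm{Tr}(\bar AM\bar AM)\right|\le\frac{2\epsilon_m}{s}\big(\mathrm{Tr}\,\bar AM\big)^2,\qquad \epsilon_m=\frac{(\log m)^C}{\sqrt m}.\tag{2}$$

A plain Gaussian sketch has variance $\frac2m\mathrm{Tr}(AMAM)$. Water-filling replaces $A$ in this expression by its truncation at level $t$, at the price of replacing $m$ by $s$. The level $t$ is at most $\mathrm{Tr}A/(m-\lambda)$, and it is much smaller when the spectrum decays quickly.

**Complexity Analysis** The features take $O(n(m+l))$ storage, and each evaluation takes $O(nml)$ time, as with RFF. The expectations $\mu_i$ need not be computed, since replacing them by $q_i$ preserves the upper bound of Theorem 1.

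Definition 3 needs an eigendecomposition. For Gaussian kernels in dimension $d$, one can first replace each kernel by $J$ independent sine-cosine pairs. This keeps the kernel variances at most 1. It replaces HSIC by an unbiased two-sample average of variables in $[0,1]$, which adds $O(1/J)$ to the mean squared error. With $J=\lceil r^3\log r\rceil$ we obtain $\mathbb E\,\mathrm{Err}^2\le(8/27+o(1))r^{-3}$ after $O(nJ(d+J)+J^3)$ preprocessing, which is linear in $n$. The savings over RFF are in storage and in repeated evaluations, not in preprocessing.

## Lower Bounds

Theorem 1 concerns the worst sample. Among unbiased approximations, water-filling is also nearly optimal on each sample. We test it on the matrices $vv^T$, which include those of scalar outcomes under a linear kernel.

**Theorem 3 (Optimality on Every Sample)** *Let $A$ have rank greater than $m$, and let $\lambda,t,s$ be as above. Every random symmetric matrix $\tilde A$ with rank at most $m-\lambda$ and mean $A$ satisfies*

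$$\sup_{\|v\|=1}\mathrm{Var}(v^T\tilde Av)\ge\frac{2t^2}{s-\lambda+1/2}.$$

*If $m$ exceeds an absolute constant, the corresponding supremum for $m$ water-filled features is at most the right-hand side.*

Definition 2 does not let features use the order of the samples. It therefore excludes Nyström landmarks taken at the same indices on both sides, as well as matrices that merely encode the data in their entries. The next result covers these cases and uses the mean absolute error of (1).

**Theorem 4 (Unrestricted Feature Matrices)** *There is an absolute constant $c>0$ with the following property. Let $m,l\ge1$ and $n=40m$, and use Gaussian kernels of unit bandwidth. Let $F$ be any measurable function of $(x_1,\dots,x_n)$ and a seed. Let $G$ be any measurable function of $(y_1,\dots,y_n)$ and the same seed. Then some data set with $x_i\in\mathbb R^{20m}$ and $y_i\in\{0,1\}$ has*

$$\mathbb E|\mathrm{Err}|\ge c\,m^{-3/2}.$$

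*If there is no seed, some such data set has $|\mathrm{Err}|\ge c/m$. Both statements extend to every multiple $n$ of $40m$ if equal $x_i$ receive equal rows of $F$.*

Fix $m$ and $n=40m$, and let $l\to\infty$. Then (1) tends to zero while this lower bound stays fixed. Hence Theorem 1 of Chang and Dy is false as stated, and no change of features repairs it. This does not bear on their experimental findings.

**Theorem 5 (Restricted Schemes)** *Among schemes whose maps ignore the data, the optimal risk lies between $1/(r+1)$ and $8/r$. Among deterministic schemes, it lies between $c^2/r^2$ and $4/r^2$.*

| Features | Square root of optimal risk | Features needed for error $\varepsilon$ |
|---|---|---|
| Data-independent | $\Theta(r^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Adapted, deterministic | $\Theta(r^{-1})$ | $\Theta(\varepsilon^{-1})$ |
| Adapted, randomized | $(1+o(1))\,(3r/2)^{-3/2}$ | $(\frac23+o(1))\,\varepsilon^{-2/3}$ |

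Table 1: Optimal errors from Theorems 1 and 5, with $r=\min(m,l)$.

## Conclusion

We have determined the asymptotic minimax error of computing HSIC from two feature maps, each adapted to its own marginal. The error is governed by the smaller number of features and is attained by water-filling. The guarantee applies to each fixed data set, and so to each fixed candidate subspace. We do not claim it uniformly over subspaces chosen after the features are drawn. The lower bounds concern estimators of the form $\|F^THG\|_F^2/n^2$ and do not restrict other approaches, such as subsampling kernel entries.

## Supplemental Material

We repeatedly use the trace-rank inequality: a symmetric matrix $M$ of rank at most $k$ has $\|M\|_F^2\ge(\mathrm{Tr}M)^2/k$.

### Proof of Theorem 2

Write $\xi=\tilde O(\delta)$ if for each $k\ge1$ there is $C_k$ such that $\|\xi\|_{L^k}\le\delta(\log m)^{C_k}$ for all $m\ge C_k$, uniformly in the spectrum and in all indices. Such bounds add by Minkowski's inequality and multiply by Hölder's inequality. Note that $1/\lambda=\tilde O(1/m)$ and $\sum_ip_i\le m$.

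For a set $S$ of at most two indices, let $R_S$ be defined like $R$ with the terms in $S$ omitted. Then $0\prec R_S\preceq I/\lambda$. Omitting one more term adds a positive semidefinite matrix of rank at most one and norm at most $1/\lambda$. Hence

$$|\mathrm{Tr}R_S-\mathrm{Tr}R|\le2/\lambda,\qquad|\mathrm{Tr}R_S^2-\mathrm{Tr}R^2|\le4/\lambda^2.\tag{3}$$

For $i\in S$ put $T_{i,S}=z_i^TR_Sz_i$ and $b_{i,S}=1/(q_i+p_iT_{i,S})$. When $S=\{i\}$ we write $R_i,T_i,b_i$. The Sherman-Morrison formula gives

$$R_{S\setminus\{i\}}z_i=q_ib_{i,S}R_Sz_i.\tag{4}$$

We also use that a centered Gaussian quadratic or bilinear form with matrix $M$ has $L^k$ norm at most $C_k\|M\|_F$. Here $\|R_S\|_F\le\sqrt m/\lambda=\tilde O(m^{-1/2})$.

**Step 1: $T_{i,S}$, $1/T_{i,S}$ and $b_{i,S}$ are $\tilde O(1)$.** The first claim follows from $T_{i,S}\le\|z_i\|^2/\lambda$.

For the second, let $L=\{j:q_j<\lambda/(2m)\}$. Since $|L|(1-\lambda/(2m))\le m-\lambda$, we have $|L|\le m-\lambda/2$. Also $\sum_{j\notin L}p_j/q_j\le2m^2/\lambda$. Let $y$ be the projection of $z_i$ onto the orthogonal complement of $\{z_j:j\in L\setminus S\}$, and put $e=y/\|y\|$. Cauchy-Schwarz gives $\|y\|^4=(z_i^Ty)^2\le T_{i,S}\cdot y^TR_S^{-1}y$, so

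$$\frac1{T_{i,S}}\le\frac1{\|y\|^2}\Big(\lambda+\sum_{j\notin L\cup S}\frac{p_j}{q_j}(z_j^Te)^2\Big).$$

Each $z_j^Te$ in this sum is standard Gaussian, so the bracket is $\tilde O(m)$. The variable $\|y\|^2$ is chi-squared with at least $\lambda/2$ degrees of freedom, so $\|y\|^{-2}=\tilde O(1/m)$. This proves the second claim. The third follows from $b_{i,S}\le\max(1,1/T_{i,S})$.

**Step 2: $\mathrm{Tr}R=1+\tilde O(1/m)$.** The gradient of $\mathrm{Tr}R$ in $z_i$ is $-2(p_i/q_i)R^2z_i$. By (4) and $\|R_iz_i\|^2\le T_i/\lambda$,

$$\|\nabla\mathrm{Tr}R\|^2\le4\lambda^{-3}\sum_ip_i^2b_i^2T_i=\tilde O(m^{-2}).$$

A smooth function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^k}\le C_k\big\|\,\|\nabla f\|\,\big\|_{L^k}$ in every dimension (Pisier 1986). With $\theta=\mathbb E\,\mathrm{Tr}R$, this gives $\mathrm{Tr}R=\theta+\tilde O(1/m)$. By (3), $T_i-\theta=\tilde O(m^{-1/2})$ and $|\mathbb ET_i-\theta|\le2/\lambda$. Since $\mathbb ET_i\ge1/\mathbb E(1/T_i)$, Step 1 also gives $1/\theta=\tilde O(1)$.

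Let $g_i(x)=p_ix/(q_i+p_ix)$. Expanding $m=\mathrm{Tr}(RR^{-1})$ and using (4),

$$m=\lambda\,\mathrm{Tr}R+\sum_ig_i(T_i).$$

For $x>0$, both $|g_i'(x)|$ and $|g_i''(x)|$ are at most $2p_i\max(1,x^{-3})$. Taylor's formula at $\theta$ therefore gives $\mathbb Eg_i(T_i)=g_i(\theta)+p_i\tilde O(1/m)$. Summing,

$$m=\lambda\theta+\sum_ig_i(\theta)+\tilde O(1).$$

The function $x\mapsto\lambda x+\sum_ig_i(x)$ equals $m$ at $x=1$ and has slope at least $\lambda$. Hence $\theta=1+\tilde O(1/m)$.

It follows that $T_{i,S}=1+\tilde O(m^{-1/2})$. Since $b_{i,S}-1=-p_ib_{i,S}(T_{i,S}-1)$, also $b_{i,S}=1+\tilde O(m^{-1/2})$.

**Step 3: the entries of $\hat A-A$.** Put $\omega_{ii}=T_i-\mathrm{Tr}R_i$, and put $\omega_{ij}=z_i^TR_{\{i,j\}}z_j$ for $i\ne j$. These variables are centered and $\tilde O(m^{-1/2})$. Applying (4) once on the diagonal and twice off it,

$$z_i^TRz_i=q_i+q_i^2b_i(T_i-1)=q_i+q_i^2\big(\omega_{ii}+\tilde O(1/m)\big),$$

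$$z_i^TRz_j=q_iq_j\,b_i\,b_{j,\{i,j\}}\,\omega_{ij}=q_iq_j\big(\omega_{ij}+\tilde O(1/m)\big).$$

In particular,

$$\mu_i/q_i=1+q_i\tilde O(1/m).\tag{5}$$

Since $HU=U$, we have $\hat A-A=U\Delta U^T$ with $\Delta_{ij}=\sqrt{a_ia_j/(\mu_i\mu_j)}\,z_i^TRz_j-a_i\delta_{ij}$. Put $\bar a_i=a_iq_i=\min(a_i,t)$. Then, for all $i,j$,

$$\Delta_{ij}=\sqrt{\bar a_i\bar a_j}\,\big(\omega_{ij}+\tilde O(1/m)\big).\tag{6}$$

The diagonal of $\Delta$ is centered by the definition of $\mu_i$. Changing the sign of any $z_i$ preserves both $R$ and the law of $Z$. So the entries above the diagonal are centered, mutually uncorrelated, and uncorrelated with the diagonal. This proves $\mathbb E\hat A=A$.

**Step 4: second moments.** Let $\gamma=\mathbb E\,\mathrm{Tr}R^2$. Expanding $R=RR^{-1}R$ and using (4),

$$\mathrm{Tr}R=\lambda\,\mathrm{Tr}R^2+\sum_ip_iq_i\,b_i^2\|R_iz_i\|^2.$$

Here $\|R_iz_i\|^2=\tilde O(1/m)$, and its mean is $\gamma+\tilde O(m^{-2})$ by (3). Taking expectations gives $\theta=s\gamma+\tilde O(m^{-1/2})$. Thus $\gamma=1/s+\tilde O(m^{-3/2})$.

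Conditioning on the other rows and using (3), we get $\mathbb E\omega_{ij}^2=(1+\delta_{ij})\gamma+\tilde O(m^{-2})$. For $i\ne j$, replacing $R_i$ by $R_{\{i,j\}}$ in $\omega_{ii}$ changes it by $\tilde O(1/m)$. Indeed, the difference of the two matrices is independent of $z_i$ and has Frobenius norm at most $1/\lambda$. After this replacement in both $\omega_{ii}$ and $\omega_{jj}$, the two are conditionally independent and centered. So $\mathbb E\,\omega_{ii}\omega_{jj}=\tilde O(m^{-3/2})$. By (6),

$$\mathbb E\Delta_{ij}^2=\bar a_i\bar a_j\Big(\frac{1+\delta_{ij}}s+\tilde O(m^{-3/2})\Big),\qquad \mathbb E\Delta_{ii}\Delta_{jj}=\bar a_i\bar a_j\,\tilde O(m^{-3/2})\quad(i\ne j).\tag{7}$$

Let $M_{ij}$ denote the entries of $U^TMU$, so that $M_{ij}^2\le M_{ii}M_{jj}$. Step 3 and (7) give

$$\mathrm{Var}\,\mathrm{Tr}(\hat AM)=\frac2s\sum_{i,j}\bar a_i\bar a_jM_{ij}^2+\tilde O(m^{-3/2})\Big(\sum_i\bar a_iM_{ii}\Big)^2.$$

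Since $s\le m$, this is (2). ∎

### Proof of Theorem 1: Upper Bound

The construction is homogeneous, so assume $\mathrm{Tr}A=\mathrm{Tr}B=1$. Let $\alpha$ be the sum of the eigenvalues of $A$ that exceed $1/\lambda$. There are at most $\lambda$ of them, and $\|A\|_F^2\le\alpha^2+1/\lambda$. Define $\beta$ from $B$ and $l$ in the same way.

Suppose $A$ has rank greater than $m$, and let $P=\{i:t<a_i\le1/\lambda\}$. Then $\sum_Pp_i\ge m-2\lambda$, and $\sum_P1/q_i=\sum_Pa_i/t\le(1-\alpha)/t$. By Hölder's inequality and $p^2(1-p)\le4/27$,

$$\frac{(1-\alpha)^2}{t^2}\,s\ge\Big(\sum_P\frac1{q_i}\Big)^2\sum_Pp_iq_i\ge\Big(\sum_P\frac{p_i}{(p_i^2q_i)^{1/3}}\Big)^3\ge\frac{27}4(m-2\lambda)^3.$$

Since $\bar A\preceq tI$, Theorem 2 gives, for every positive semidefinite $M$,

$$\mathrm{Var}\,\mathrm{Tr}(\hat AM)\le\frac{8(1-\alpha)^2}{27(m-2\lambda)^3}\Big(\|M\|_F^2+\epsilon_m(\mathrm{Tr}M)^2\Big).\tag{8}$$

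This is trivially true when $A$ has rank at most $m$. The analogous bound holds for $\hat B$.

Now write

$$\mathrm{Err}=\mathrm{Tr}\big((\hat A-A)\hat B\big)+\mathrm{Tr}\big(A(\hat B-B)\big).$$

The first term is centered given $\hat B$, so the two terms are orthogonal. By (7) applied to $B$, we have $\mathbb E\|\hat B-B\|_F^2=o(1)$ and $\mathrm{Var}\,\mathrm{Tr}\hat B=o(1)$. Thus $\mathbb E\|\hat B\|_F^2\le\beta^2+o(1)$ and $\mathbb E(\mathrm{Tr}\hat B)^2=1+o(1)$. Apply (8) with $M=\hat B$, and its analogue with $M=A$:

$$\mathbb E\,\mathrm{Err}^2\le\frac{8}{27r^3}\Big((1-\alpha)^2\beta^2+(1-\beta)^2\alpha^2+o(1)\Big).$$

The bracket is at most $1+o(1)$, because $(1-\alpha)\beta+(1-\beta)\alpha\le1$. All error terms are uniform in $A$ and $B$.

Finally, suppose $q_i$ is used in place of $\mu_i$. This replaces $\hat A$ by $D\hat AD$, where $D=U\,\mathrm{diag}(\sqrt{\mu_i/q_i})\,U^T$. By (5), $\|D\|=1+o(1)$ and $\|DAD-A\|\le t\,\tilde O(1/m)=\tilde O(m^{-2})$. The same holds for $B$. The variance bounds therefore change by a factor $1+o(1)$, and the squared bias is $o(r^{-3})$. ∎

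### Proof of Theorem 1: Lower Bound

By symmetry assume $r=m$. Let $N=5\lceil3m/10\rceil$, and let $n$ be any multiple of $N$. Let $x$ take $N$ real values equally often. Space them so widely that their $N\times N$ kernel matrix $K_0$ satisfies $\|K_0-I\|\le1/N$. Choose a uniformly random set $S$ of $N/5$ of these values, and set $y=1$ on $S$ and $y=0$ elsewhere.

Neither marginal depends on $S$. So once the seed is fixed, the maps $\phi$ and $\psi$ are fixed.

Let $v\in\mathbb R^N$ equal $2$ on $S$ and $-1/2$ elsewhere. Its entries sum to zero, have mean square 1, and have mean fourth power $13/4$. Let $\tilde v\in\mathbb R^n$ be the corresponding vector over the samples. Because $y$ is binary,

$$B=(\mathrm{Tr}B)\,\frac{\tilde v\tilde v^T}{n},\qquad\hat B=\frac4{25}\|\psi(1)-\psi(0)\|^2\,\frac{\tilde v\tilde v^T}{n}.$$

Hence

$$\frac{\mathrm{Err}}{\mathrm{Tr}B}=\frac{v^T(Q-K_0)v}{N^2},\tag{9}$$

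where $Q$ is a multiple of the Gram matrix of the $N$ values of $\phi$. The matrix $Q$ has rank at most $m$ and does not depend on $S$. Let $H_0$ be the $N\times N$ centering matrix, and put $E=H_0QH_0-H_0$. The numerator of (9) differs from $v^TEv$ by at most 1.

The moment $\mathbb E_S\,v_av_bv_cv_d$ depends only on which indices coincide. By Möbius inversion it equals $\sum_\pi w_\pi\mathbf 1_\pi(a,b,c,d)$. Here $\pi$ runs over partitions of the four positions, and $\mathbf 1_\pi$ indicates that the indices are constant on each block. Each $w_\pi$ is a fixed linear combination of these moments.

As $N\to\infty$, the moments converge to those of independent variables, for which $w_\pi$ is a product of cumulants. So the common coefficient $w_{22}$ of the three pairings tends to 1. The coefficient $w_4$ of the one-block partition tends to $13/4-3>0$. Partitions with a singleton contribute nothing to $\mathbb E_S(v^TEv)^2$, since $E\mathbf 1=0$. Therefore

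$$\mathbb E_S(v^TEv)^2=w_{22}\big[(\mathrm{Tr}E)^2+2\|E\|_F^2\big]+w_4\sum_aE_{aa}^2\ge(1-o(1))\big[(\mathrm{Tr}E)^2+2\|E\|_F^2\big].$$

Put $N'=N-1$ and $x=\mathrm{Tr}E$. The trace-rank inequality for $H_0QH_0$ bounds the bracket below by

$$x^2+2\Big(\frac{(N'+x)^2}m-2(N'+x)+N'\Big)\ge2N'\Big(\frac{N'}m-1\Big)-4\Big(\frac{N'}m-1\Big)^2=\frac{3m}2+O(1).$$

Since $\mathrm{Tr}A\le1$, equation (9) shows that the normalized squared error, averaged over $S$, is at least

$$(1-o(1))\frac{3m/2}{(3m/2)^4}=\Big(\frac8{27}-o(1)\Big)\frac1{m^3}.$$

This holds uniformly over seeds. Averaging over the seed, some fixed $S$ attains the bound. ∎

### Proof of Theorem 3

Put $m_0=m-\lambda$ and $s_0=s-\lambda=m_0-\sum_ip_i^2>0$. Let $V$ be the supremum in the statement, which we may assume finite. Take $g\sim\mathcal N(0,\Sigma)$ independent of $\tilde A$, where $\Sigma=U\,\mathrm{diag}(p_iq_i/s_0)\,U^T$. Then $\mathrm{Tr}\Sigma=1$, and $p_iq_i\le1/4$ gives

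$$\mathbb E\|g\|^4=1+2\,\mathrm{Tr}\Sigma^2\le1+\frac1{2s_0}.$$

The matrix $M=\Sigma^{1/2}\tilde A\Sigma^{1/2}$ has rank at most $m_0$ and mean $U\,\mathrm{diag}(tp_i/s_0)\,U^T$. By the trace-rank inequality and Jensen's inequality,

$$\mathbb E\|M-\mathbb EM\|_F^2\ge\frac{(\mathrm{Tr}\,\mathbb EM)^2}{m_0}-\|\mathbb EM\|_F^2=\frac{t^2}{s_0^2}\Big(m_0-\sum_ip_i^2\Big)=\frac{t^2}{s_0}.$$

Hence

$$V\,\mathbb E\|g\|^4\ge\mathbb E\big(g^T(\tilde A-A)g\big)^2\ge2\,\mathbb E\|M-\mathbb EM\|_F^2\ge2t^2/s_0,$$

which gives $V\ge2t^2/(s_0+1/2)$.

For water-filled features, (2) bounds the variance by $2t^2(1+\epsilon_m)/s$. For large $m$ we have $\epsilon_m\le(\lambda-1/2)/m\le(\lambda-1/2)/s$, so this is at most $2t^2/(s-\lambda+1/2)$. ∎

### Proof of Theorem 4

In this proof $C$ denotes absolute constants whose value may change. We use two published results.

- **Milman's ellipsoid** (Milman 1986; Pisier 1989, Chapter 7). Every $D$-dimensional normed space has a Euclidean norm such that each of the two unit balls is covered by $C^D$ translates of the other.
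- **Sign patterns** (Warren 1968; Goldberg and Jerrum 1995). For $h\ge p$, any $h$ polynomials of degree at most 2 in $p$ real variables realize at most $(16eh/p)^p$ sign vectors in $\{-,0,+\}^h$.

**Lemma 1** *Let $\Phi$ be a polynomial map of degree at most 2 from $\mathbb R^p$ to a normed space of dimension at most $D$, where $p\le D$. For $0<\varepsilon\le1$, the part of its image inside the unit ball is covered by $C^D\varepsilon^{-p}$ balls of radius $\varepsilon$.*

*Proof.* Enlarge the space to dimension $D$ and use Milman's Euclidean norm. A Euclidean unit ball meets at most $C^D$ grid cubes of side $D^{-1/2}$, because these cubes lie in a ball of radius 2, whose volume is at most $(C/\sqrt D)^D$. So $C^D$ such cubes cover the original unit ball.

Cut each cube into subcubes of side at most $\varepsilon D^{-1/2}$, using at most $3D/\varepsilon$ hyperplanes including its faces. By the sign pattern bound, the part of the image in that cube is covered by $(48eD/(p\varepsilon))^p\le C^D\varepsilon^{-p}$ subcubes. Each subcube lies in a Euclidean ball of radius $\varepsilon$, which is covered by $C^D$ original balls of radius $\varepsilon$. ∎

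**The data.** Let $N=10m$, so that $n=4N$. For an absolute constant $C_0\ge1$, the set

$$\mathcal T=\{\Theta\in[-1,1]^{N\times N}:\|\Theta\|\le C_0\sqrt N\}$$

has at least half the volume of the cube (Vershynin 2018, Theorem 4.4.5). For $\Theta\in\mathcal T$ put $\Gamma_{ab}=\mathrm{arcsinh}(\eta\,\Theta_{ab}/\sqrt N)$. Since $|\mathrm{arcsinh}\,x-x|\le|x|^3/6$, we have $\|\Gamma\|\le\eta C_0+\eta^3\le1$ for a small absolute constant $\eta>0$. The rows of the square root of

$$\begin{pmatrix}I&\Gamma\\ \Gamma^T&I\end{pmatrix}$$

are then unit vectors $\xi_1,\dots,\xi_N,\xi_1',\dots,\xi_N'\in\mathbb R^{2N}$ with $\xi_a^T\xi_b'=\Gamma_{ab}$.

The $x$-sample lists the points $\xi_a,-\xi_a,\xi_b',-\xi_b'$ in a fixed order. For $u,w\in\{\pm1\}^N$, give them the signs $u_a,-u_a,w_b,-w_b$. Collect these signs in a vector $\sigma$, and put $y=(\mathbf 1+\sigma)/2$. Thus the $x$-sample depends only on $\Theta$, and the $y$-sample only on $(u,w)$.

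The signs sum to zero, so $HK_YH=\frac12(1-e^{-1/2})\sigma\sigma^T$. The Gaussian kernel on unit vectors is $e^{-1}e^{x^Tx'}$, so

$$\sigma^TK_X\sigma=8e^{-1}\big(N\sinh1+\eta\,u^T\Theta w/\sqrt N\big).$$

Therefore $\mathrm{HSIC}=h_0+c_1N^{-5/2}u^T\Theta w$, where $h_0$ depends only on $N$ and $c_1>0$ is absolute.

**The norm.** In the randomized case, let $\|\cdot\|_*$ be the $L^1$ norm over uniform $(u,w)$ and put $\rho=N$. In the deterministic case, let it be the maximum norm and put $\rho=N^{3/2}$. Write $f_\Theta(u,w)=u^T\Theta w/\rho$. For $\Theta\in\mathcal T$ we have $\|f_\Theta\|_*\le C_0$ in both cases, because $\mathbb E|u^T\Theta w|\le\|\Theta\|_F$ and $|u^T\Theta w|\le N\|\Theta\|$.

Let $|\Theta|_1=\sum_{a,b}|\Theta_{ab}|$. Khintchine's inequality $\mathbb E|w^Tz|\ge\|z\|_2/\sqrt2$ gives, for every real matrix $\Theta$,

$$\mathbb E\|\Theta w\|_1\ge\frac{|\Theta|_1}{\sqrt{2N}},\qquad\mathbb E|u^T\Theta w|\ge\frac{\mathbb E\|\Theta w\|_1}{\sqrt{2N}}.$$

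Also $\max_{u,w}|u^T\Theta w|\ge\mathbb E\|\Theta w\|_1$. So in both cases

$$\|f_\Theta\|_*\ge|\Theta|_1/(2N^2).\tag{10}$$

**The volume comparison.** Suppose the error in the statement is at most $\varepsilon c_1N^{-5/2}\rho$ on all these data sets, where $0<\varepsilon\le1$. Define

$$g_\Theta(u,w)=\frac{\mathrm{Tr}(\hat A\hat B)-h_0}{c_1N^{-5/2}\rho}.$$

By Fubini's theorem and Markov's inequality, we can fix the seed, if there is one, so that $\|g_\Theta-f_\Theta\|_*\le2\varepsilon$ on a set $\mathcal T'\subseteq\mathcal T$ of volume at least $2^{N^2}/4$.

With the seed fixed, $G$ depends only on $(u,w)$. Hence the function $g_\Theta$ is the image of $FF^T$ under a fixed affine map. All these functions lie in one space of dimension at most $n^2=16N^2$. They lie in the image of one quadratic map of the $nm=0.4N^2$ entries of $F$, and their norms are at most $C_0+2$ on $\mathcal T'$.

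By Lemma 1, after rescaling, the functions $g_\Theta$ with $\Theta\in\mathcal T'$ are covered by $C^{N^2}\varepsilon^{-0.4N^2}$ balls of radius $C\varepsilon$. If $g_\Theta$ and $g_{\Theta'}$ lie in the same ball, then (10) gives $|\Theta-\Theta'|_1\le C\varepsilon N^2$. An $\ell_1$ ball of this radius has volume $(2C\varepsilon N^2)^{N^2}/(N^2)!\le(2eC\varepsilon)^{N^2}$. Therefore

$$2^{N^2}/4\le\big(C\varepsilon^{0.6}\big)^{N^2},$$

and $\varepsilon$ is at least an absolute positive constant. The quantity $N^{-5/2}\rho$ equals $N^{-3/2}$ in the randomized case and $N^{-1}$ in the deterministic case, which proves both bounds.

For a larger multiple $n$ of $40m$, repeat every observation equally often. HSIC is unchanged. If equal points receive equal rows, then $F$ is determined by $4N$ rows and the estimate is linear in their Gram matrix, so the same count applies. ∎

### Proof of Theorem 5

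**Deterministic schemes.** The lower bound follows from Theorem 4 and $\mathrm{Tr}A,\mathrm{Tr}B\le1$, after exchanging the variables if $l<m$. For the upper bound, keep the leading principal components. Then

$$|\mathrm{Err}|\le\|A-\hat A\|\,\mathrm{Tr}B+\|B-\hat B\|\,\mathrm{Tr}A\le\Big(\frac1{m+1}+\frac1{l+1}\Big)\mathrm{Tr}A\cdot\mathrm{Tr}B.$$

**Data-independent schemes.** For the upper bound, let the coordinates of $\sqrt m\,\phi$ and $\sqrt l\,\psi$ be independent centered Gaussian processes whose covariances are the kernels. These features are unbiased. For positive semidefinite $M$,

$$\mathrm{Var}\,\mathrm{Tr}(\hat AM)=\tfrac2m\mathrm{Tr}(AMAM)\le\tfrac2m(\mathrm{Tr}\,AM)^2.$$

Applying this to each variable in turn gives

$$\mathbb E\,\mathrm{Err}^2\le\big[(1+2/m)(1+2/l)-1\big]\mathrm{HSIC}^2\le\frac8r(\mathrm{Tr}A\cdot\mathrm{Tr}B)^2.$$

For the lower bound, assume $r=m$ and fix the seed. Take the data $(x,0),(x',1)$, where $x\ne x'$ is a uniformly random pair from $N$ equally spaced real points. The normalized error is $W-1$, where $W$ is a constant multiple of

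$$\frac{\|\phi(x)-\phi(x')\|^2}{1-e^{-(x-x')^2/2}}.$$

If $\zeta,\zeta'$ are independent copies of a bounded vector in $\mathbb R^m$ with covariance $\Sigma$, then

$$\mathbb E\|\zeta-\zeta'\|^4\ge4(\mathrm{Tr}\Sigma)^2+4\,\mathrm{Tr}\Sigma^2\ge(1+1/m)\big(\mathbb E\|\zeta-\zeta'\|^2\big)^2.$$

Conditioning on $x\ne x'$ costs a factor $1-1/N$ in this inequality. The denominator of $W$ tends to 1 uniformly as the spacing grows. So for any $1<\kappa<1+1/m$ we can choose the points so that, for every seed, $\mathbb EW^2\ge\kappa(\mathbb EW)^2$ over the random pair. This implies $\mathbb E(W-1)^2\ge1-1/\kappa$. Averaging over the seed and letting $\kappa\uparrow1+1/m$ shows that the risk is at least $1/(m+1)$. ∎
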